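# Squeezed Dry: Error Floors for Large Proximal Steps on Fresh Strongly Convex Cohorts

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic proximal point methods for cross-device federated learning repeat two steps: i) the server draws a fresh cohort of clients, and ii) the cohort returns a proximal point of its own objective. These methods tolerate any stepsize $\gamma$, but reach only a neighborhood of the solution. We ask how much of this neighborhood a better server could remove.

Let the cohort objectives be differentiable and $\mu$-strongly convex, with gradient variance at most $\sigma^2$ at the optimum. Let the server see only $Q$ proximal points per cohort, all with stepsizes at least $\gamma$. We prove that the best dimension-free guarantee on the limiting mean squared error is exactly
$$\frac{\gamma\sigma^2}{4\theta_Q^2\,\mu(1+\gamma\mu)},$$
where $\theta_Q\sim Q/2$ is Nesterov's sequence. For $Q=1$, the neighborhood of SPPM-AS can thus be shrunk by a factor between 2 and 4, and no further in high dimension.

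In a fixed dimension $d$, with one query per cohort and unlimited cohorts, what matters is the number of distinct stepsizes. Any $d+1$ stepsizes, however large, remove the floor. For any $d-1$ stepsizes, we construct two infinite populations whose answers have identical laws but whose minimizers differ.

## 1 Introduction

In cross-device federated learning (FL), a server trains a model with a very large number of stateless clients, few of which it meets twice. The task is
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E[F(x)],\tag{1}$$
where $F$ is the objective of a randomly drawn cohort.

Yi et al. (2024) proposed to keep each cohort for several communication rounds, so that it can evaluate a proximal operator. Their method, SPPM-AS, iterates $x_{t+1}=\operatorname{prox}_{\gamma F_t}(x_t)$. Without assuming smoothness, they prove that
$$\mathbb E\|x_T-x_\star\|^2\le\frac{\|x_0-x_\star\|^2}{(1+\gamma\mu)^{2T}}+\mathcal N(\gamma),\qquad \mathcal N(\gamma):=\frac{\gamma\sigma^2}{\mu(2+\gamma\mu)}.\tag{2}$$
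Here $\mu$ is the strong convexity constant of the cohorts and $\sigma^2$ is their gradient variance at the minimizer $x_\star$. The neighborhood $\mathcal N(\gamma)$ vanishes as $\gamma\to0$, but the reported communication savings come from large stepsizes such as $\gamma=1000$.

One may hope to keep the large stepsize and remove the neighborhood at the server. For isotropic quadratics with a common Hessian, the neighborhood is pure variance, and averaging removes it. For bias, there is Richardson–Romberg extrapolation (Mangold et al., 2025). The sharpest negative result we know is the exact fixed-point bias of averaged proximal updates (M. Wang, 2026). It concerns a fixed update rule and does not constrain other servers. We study all servers that learn from proximal answers.

Our *contributions*, for differentiable strongly convex cohorts, are the following.

- We give a method that uses $Q$ proximal queries of stepsize $\gamma$ per cohort. It shrinks $\mathcal N(\gamma)$ by the factor $4\theta_Q^2(1+\gamma\mu)/(2+\gamma\mu)$ (Theorem 1).
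- We prove that this factor is exactly optimal in high dimension, among all randomized methods with stepsizes at least $\gamma$. The lower bound holds for exponentially many cohorts from an infinite population. It also holds for finite sums under nice, block and stratified sampling, as long as clients are unlikely to recur (Theorem 2).
- For one query per cohort in a fixed dimension $d$, we show that $d+1$ distinct stepsizes give arbitrary accuracy and that $d-1$ do not (Theorems 3 and 4). We leave the case of exactly $d$ stepsizes open.

## 2 Method

We call the law of $F$ a *population*.

**Assumption 1.** Almost surely, $F:\mathbb R^d\to\mathbb R$ is differentiable and $\mu$-strongly convex. Moreover, $\mathbb E|F(x)|<\infty$ for all $x$, and $\mathbb E\|\nabla F(x_\star)\|^2\le\sigma^2$ at the minimizer $x_\star$ of $f$.

Fix $\mu,\sigma>0$, and let $\mathcal P_d$ be the class of such populations. Convexity and dominated convergence give $\mathbb E\nabla F(x_\star)=0$.

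### 2.1 Sampling and Server Model

Finite sums $f=\frac1n\sum_if_i$, with each $f_i$ differentiable and $\mu_i$-strongly convex, are a special case. Let $S$ be a random nonempty subset of $[n]$ with $p_i:=\operatorname{Prob}(i\in S)>0$. Following Yi et al. (2024), put
$$f_C:=\sum_{i\in C}\frac{f_i}{np_i},\qquad \mu_{\rm AS}:=\min_{C}\sum_{i\in C}\frac{\mu_i}{np_i},\qquad\sigma^2_{\star,\rm AS}:=\mathbb E\|\nabla f_S(x_\star)\|^2,$$
where $C$ ranges over cohorts of positive probability. Then $F=f_S$ satisfies Assumption 1 with these constants. We call the sampling *balanced* if there are numbers $\alpha_i>0$ with $\sum_{i\in C}\alpha_i=1$ for every such $C$.

**Definition 1.** Let $\Gamma\subseteq(0,\infty)$. A *$(T,Q,\Gamma)$-method* meets $T$ independent copies $F_t$ of $F$, one after another. To each it sends $Q$ successive queries $(z,\gamma')\in\mathbb R^d\times\Gamma$, and it receives the answers $\operatorname{prox}_{\gamma'F_t}(z)$. It then outputs a point $\hat x$. The queries and the output are arbitrary measurable functions of earlier answers and of a random seed. For finite sums, the method is also told the members of each cohort before querying it.

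The server has unlimited memory and computing power, but it does not see the internal messages of the solver that evaluates a prox. Thus $Q$ counts complete proximal evaluations, whereas the parameter $K$ of Yi et al. counts rounds within one evaluation. SPPM-AS is a $(T,1,\{\gamma\})$-method.

### 2.2 Core Algorithm

Let $\theta_0=0$ and $\theta_k=\frac12\big(1+\sqrt{1+4\theta_{k-1}^2}\big)$. Then $\theta_k^2-\theta_k=\theta_{k-1}^2$ and $\frac{k+1}2\le\theta_k\le k$ for $k\ge1$. Define
$$\eta:=\frac{\gamma}{1+\gamma\mu},\qquad\kappa:=\frac{\eta}{4\theta_Q^2},\qquad\Phi_Q(\gamma):=\frac{\kappa\sigma^2}{\mu}=\frac{\gamma\sigma^2}{4\theta_Q^2\,\mu(1+\gamma\mu)}.$$

> **Algorithm 1.**
> **Input:** $x_0$, $\gamma$, $\mu$, $Q$. Set $t_0=30/(\kappa\mu)^2$.
>
> For $t=0,1,2,\dots$:
> 1. Draw a cohort $F_t$ and set $u_0=s_0=0$.
> 2. For $k=1,\dots,Q$, compute
> $$q_k=\Big(1-\frac1{\theta_k}\Big)u_{k-1}+\frac{s_{k-1}}{\theta_k},\qquad y_k=\operatorname{prox}_{\gamma F_t}(x_t+\gamma q_k)-x_t,$$
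> $$u_k=q_k-\frac{y_k}\eta,\qquad s_k=s_{k-1}-\frac{2\theta_ky_k}\eta.$$
> 3. Set $D_t=u_Q+2\kappa\mu s_Q$ and $x_{t+1}=x_t-\frac{2}{\mu(t+t_0)}D_t$.

**Theorem 1 (Reaching the floor).** *Let Assumption 1 hold, and let $\gamma>0$ and $Q\ge1$. For every $T\ge0$, Algorithm 1 satisfies*
$$\mathbb E\|x_T-x_\star\|^2\le\Phi_Q(\gamma)+\frac{t_0}{T+t_0}\max\big\{\|x_0-x_\star\|^2,\ 3\Phi_Q(\gamma)\big\}.$$

**Reading the algorithm.** The inner loop does not try to minimize the cohort's objective. It runs the second method of Güler (1992) on the convex conjugate of $y\mapsto F_t(x_t+y)-\frac\mu2\|y\|^2$, and so extracts a substitute for $\nabla F_t(x_t)$. For $Q=1$, Algorithm 1 is SPPM-AS with a decreasing server stepsize. We have not optimized the transient term.

### 2.3 A Matching Lower Bound

**Theorem 2 (The floor is exact).** *Fix $\mu,\sigma,\gamma>0$, $Q\ge1$ and $\varepsilon\in(0,1)$. There is a constant $c>0$, depending only on these parameters, such that in each setting below every $(T,Q,[\gamma,\infty))$-method has an instance with*
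$$\|x_\star\|^2\le\Phi_Q(\gamma)\qquad\text{and}\qquad\mathbb E\|\hat x-x_\star\|^2\ge(1-\varepsilon)\,\Phi_Q(\gamma).$$

*(a) Expectation form: $d\ge1/c$ and $T\le e^{cd}$. The instance belongs to $\mathcal P_d$.*

*(b) Finite sums: the sampling is any given balanced one with $T^2\sum_ip_i^2\le c$, where $T\ge1$, and $d\ge c^{-1}n\log(2n)$. The instance has $\mu_{\rm AS}=\mu$ and $\sigma^2_{\star,\rm AS}\le\sigma^2$.*

**How far (2) can be improved.** For any $R^2\ge\Phi_Q(\gamma)$, Theorems 1 and 2 give
$$\lim_{T\to\infty}\ \sup_d\ \inf_{(T,Q,[\gamma,\infty))\text{-methods}}\ \ \sup_{\mathcal P_d,\ \|x_\star\|\le R}\mathbb E\|\hat x-x_\star\|^2=\Phi_Q(\gamma).$$
With one prox per cohort, the available gain is
$$\frac{\mathcal N(\gamma)}{\Phi_1(\gamma)}=\frac{4(1+\gamma\mu)}{2+\gamma\mu}\in(2,4).$$
This limit applies to averaging, momentum, server stepsizes and extrapolation over larger proximal stepsizes. Querying each cohort $Q$ times gains a further factor of exactly $\theta_Q^2$.

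**Sampling examples.** Nice and stratified sampling have a fixed cohort size $\tau$, so they are balanced with $\alpha_i=1/\tau$. Block sampling is balanced with $\alpha_i$ equal to the reciprocal size of the block containing $i$. When $p_i=\tau/n$, the condition in (b) reads $T\tau\le\sqrt{cn}$, which makes it unlikely that any client is drawn twice.

### 2.4 Several Stepsizes in a Fixed Dimension

We now fix $d$, take $Q=1$, and allow arbitrarily many cohorts in the expectation form.

**Theorem 3 ($d+1$ stepsizes remove the floor).** *Let $\Gamma$ consist of $d+1$ distinct positive stepsizes, and let $R,\varepsilon>0$. For some finite $T$, there is a $(T,1,\Gamma)$-method with $\mathbb E\|\hat x-x_\star\|^2\le\varepsilon$ on every population in $\mathcal P_d$ with $\|x_\star\|\le R$.*

**Theorem 4 ($d-1$ stepsizes do not).** *Let $1\le|\Gamma|\le d-1$ and $\gamma=\min\Gamma$. There are two populations $F_+,F_-$ in $\mathcal P_d$, consisting of $C^\infty$ functions, with these properties.*

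*(i) For every $z\in\mathbb R^d$ and $\gamma'\in\Gamma$, the points $\operatorname{prox}_{\gamma'F_+}(z)$ and $\operatorname{prox}_{\gamma'F_-}(z)$ have the same law.*

*(ii) The minimizers satisfy $\|x_\star^+-x_\star^-\|^2\ge c_{|\Gamma|}\Phi_1(\gamma)$, where $c_{|\Gamma|}>0$ depends only on $|\Gamma|$.*

*Hence, for every $T$, every $(T,1,\Gamma)$-method has mean squared error at least $c_{|\Gamma|}\Phi_1(\gamma)/4$ on one of the two.*

In particular, with a single stepsize and one query per cohort, a universal fraction of $\mathcal N(\gamma)$ survives unlimited data already in the plane.

**Why the dimension counts stepsizes.** An answer reveals one point $(y,\nabla F(y))$ of the cohort's gradient graph. When the query is uniformly random, this point is sampled with weight $\det(I+\gamma\nabla^2F(y))$, so strongly curved cohorts are overrepresented near $y$. The weight is a polynomial of degree $d$ in $\gamma$, and $d+1$ stepsizes extrapolate it exactly. Theorem 2(a) shows that no such procedure is efficient in high dimension.

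**The remaining case.** For $C^2$ cohorts with uniformly bounded Hessians, $d$ stepsizes determine $f$ up to a harmonic function (Appendix B.6). The two objectives in Theorem 4, when $d=|\Gamma|+1$, differ by a compactly supported function. So $d-1$ is best possible for examples of that kind. We do not know whether $d$ stepsizes always determine the minimizer.

## 3 Conclusion

For fresh strongly convex cohorts in high dimension, more than a quarter of the SPPM-AS neighborhood is information that one proximal answer per cohort does not carry. Asking each cohort $Q$ times divides that part by exactly $\theta_Q^2$. In a fixed dimension, $d+1$ large stepsizes recover all of it. Our lower bounds do not apply to servers that can request gradients or let the stepsize tend to zero. The case of exactly $d$ stepsizes and the best constant in Theorem 4 remain open.

## A Related Work

### A.1 Bias of Local and Proximal Updates

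Pathak and Wainwright (2020) and Charles and Konečný (2021) showed that averaged local updates can converge to the wrong point. Mangold et al. (2025) expand the bias of FedAvg and reduce it by extrapolation.

The closest result is due to M. Wang (2026). For $C^2$ clients with Hessians between $\mu I$ and $LI$, the worst squared fixed-point bias of the averaged proximal map is
$$\frac{\sigma^2(L-\mu)^2}{4\mu L(\mu+1/\gamma)(L+1/\gamma)}.$$
This tends to $\Phi_1(\gamma)$ as $L\to\infty$, so the value $\Phi_1$ is already known as the bias of that one rule. That paper makes no oracle-optimality claim. What we add is the optimality of this value among all servers, the exact floor for every $Q$, and the role of the number of stepsizes. Other recent lower bounds treat different problem classes: interpolation (Novoselov et al., 2026) and Hessian similarity (R. Wang, 2026).

### A.2 Optimal Proximal Methods

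The constant $4\theta_Q^2$ comes from proximal minimization of a single convex function. Barré et al. (2023) gave the tight analysis of Güler's second method, and Jang et al. (2023) proved its exact optimality with a zero-chain function. We apply both ideas to the conjugate of a cohort objective, and we reprove the parts we need. Chains built from maxima and random rotations are classical (Nemirovski, 1994; Woodworth and Srebro, 2016). Norm-dependent offsets between the pieces appear in Garg et al. (2021).

### A.3 Identification

Lemma 7 is the Steiner formula for convex functions (Colesanti and Hug, 2000). It is known in econometrics that the law of the response at every input need not identify a random coefficient system (Masten, 2018). We know of no earlier use of the Steiner formula to debias proximal methods, and of no earlier converse like Theorem 4.

## B Proofs

### B.1 Standard Facts

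**Fact 1.** Let $F$ be differentiable and $\mu$-strongly convex with $\mu\ge0$. Then $y=\operatorname{prox}_{\gamma F}(z)$ if and only if $y+\gamma\nabla F(y)=z$. This map is $(1+\gamma\mu)^{-1}$-Lipschitz in $z$. If $F=\frac\mu2\|\cdot\|^2+G$, then
$$\operatorname{prox}_{\gamma F}(z)=\operatorname{prox}_{\frac{\gamma}{1+\gamma\mu}G}\Big(\frac z{1+\gamma\mu}\Big).$$

**Fact 2.** For a finite convex function $\Psi$, the statements $v\in\partial\Psi(u)$, $u\in\partial\Psi^*(v)$ and $\Psi(u)+\Psi^*(v)=\langle u,v\rangle$ are equivalent. If $\Psi$ is strongly convex, then $\Psi^*$ is finite and differentiable. The subdifferential of a maximum of finitely many differentiable convex functions is the convex hull of the active gradients.

**Fact 3** (Ball, 1997, Lemma 2.2). If $e$ is uniform on the unit sphere of an $m$-dimensional subspace and $z$ is fixed, then $\operatorname{Prob}(|\langle e,z\rangle|>\zeta\|z\|)\le2e^{-m\zeta^2/2}$.

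In B.2 and B.3 we write $\Phi=\Phi_Q(\gamma)$. Note that $\kappa\mu\le1/4$.

### B.2 Proof of Theorem 1

**Lemma 5.** *Fix an iteration, and let $r=x_\star-x_t$ and $g=\nabla F_t(x_\star)$. Then*
$$\langle r,D_t\rangle\le\langle r,g\rangle-\mu\|r\|^2+\kappa\|g\|^2,\qquad\|D_t\|^2\le15\big(\|g\|^2+\|r\|^2/\kappa^2\big).$$

*Proof.* Let $h(y)=F_t(x_t+y)-\frac\mu2\|y\|^2$, $H=h^*$ and $u=\nabla h(r)=g-\mu r$. Fact 1 gives $u_k=\nabla h(y_k)$. Hence $y_k\in\partial H(u_k)$ and $r\in\partial H(u)$.

Omitting terms with coefficient $\theta_0=0$, we have
$$\begin{aligned}
&\theta_k^2\big(H(u_k)-H(u)\big)-\theta_{k-1}^2\big(H(u_{k-1})-H(u)\big)\\
&\quad=\theta_{k-1}^2\big(H(u_k)-H(u_{k-1})\big)+\theta_k\big(H(u_k)-H(u)\big)\\
&\quad\le\langle y_k,\ \theta_k^2u_k-\theta_{k-1}^2u_{k-1}-\theta_ku\rangle\\
&\quad=\theta_k\langle y_k,s_{k-1}-u\rangle-\frac{\theta_k^2}\eta\|y_k\|^2
=\frac\eta4\big(\|s_{k-1}-u\|^2-\|s_k-u\|^2\big).
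\end{aligned}$$
Summing and using $H(u_k)-H(u)\ge\langle r,u_k-u\rangle$ gives
$$\frac{4\theta_k^2}\eta\langle r,u_k-u\rangle+\|s_k-u\|^2\le\|u\|^2,\qquad0\le k\le Q.\tag3$$
Also,
$$\|u\|^2-\|s_Q-u\|^2=2\langle s_Q,g-\mu r\rangle-\|s_Q\|^2\le\|g\|^2-2\mu\langle s_Q,r\rangle.$$
Together with (3) at $k=Q$, this proves the first claim.

For the second claim, let $B=\max_{0\le k\le Q}\|s_k-u\|$. Since
$$u_k=\Big(1-\frac1{\theta_k}\Big)u_{k-1}+\frac{s_{k-1}+s_k}{2\theta_k},$$
induction gives $\|u_k-u\|\le B$. By (3), $B^2\le\|u\|^2+B\|r\|/\kappa$, so $B\le\|u\|+\|r\|/\kappa$. Both $\|u_Q\|$ and $\|s_Q\|$ are therefore at most $2\|g\|+\frac32\|r\|/\kappa$. Thus $\|D_t\|\le3\|g\|+\frac94\|r\|/\kappa$, and Cauchy–Schwarz finishes the proof. ∎

Now let $e_t=\mathbb E\|x_t-x_\star\|^2$ and $N=t+t_0$. The vector $g$ has mean zero and is independent of $x_t$. Lemma 5 and $\kappa^2\sigma^2\le\Phi/4$ give
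$$e_{t+1}-\Phi\le\Big(1-\frac4N+\frac{2t_0}{N^2}\Big)(e_t-\Phi)+\frac{5t_0\Phi}{2N^2}.$$
Since $N\ge t_0\ge480$, the coefficient in parentheses lies in $[0,1-2/N]$. Put $A=t_0\max\{e_0,3\Phi\}$. The bound $e_t-\Phi\le A/N$ holds at $t=0$. If it holds at $t$, then
$$e_{t+1}-\Phi\le\Big(1-\frac2N\Big)\frac AN+\frac A{N^2}\le\frac A{N+1}.\qquad∎$$

### B.3 Proof of Theorem 2

Each client's loss will contain a visible piece and a hidden affine piece. Only the hidden piece knows the solution, and $Q$ queries are too few to reach it.

It suffices to prove the bound with $1-7\varepsilon$ in place of $1-\varepsilon$, for $\varepsilon<1/7$. Put $\Lambda=\mu\Phi=\eta\sigma^2/(4\theta_Q^2)$. Fix $\delta>0$ with
$$(Q+1)\delta\sigma^2<\varepsilon\Lambda,\qquad\delta\Phi<\varepsilon\Lambda.$$

**Step 1: levels.** Let $\rho_k=2\theta_k-1$, so that $\rho_k^2-1=4\theta_{k-1}^2$. Define $L_{Q+1}=\Lambda$ and $L_k=(1+1/\rho_k)L_{k+1}$. For $k\le Q$, set
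$$a_k=\sqrt{\eta(L_k-L_{k+1})},\qquad b_k=L_k/a_k.$$
The numbers $V_k=\eta\sum_{j\le k}b_j^2/L_{k+1}$ satisfy $V_0=0$ and
$$V_k=(1+1/\rho_k)(V_{k-1}+\rho_k+1).$$
By induction, $V_k=(\rho_k+1)^2=4\theta_k^2$. Hence $\sum_{k\le Q}b_k^2=\sigma^2$.

**Step 2: a chain.** Let $E=(e_1,\dots,e_Q)$ be an orthonormal frame in $\mathbb R^m$. Put $g_E=-\sum_kb_ke_k$, so that $\|g_E\|=\sigma$. For $1\le k\le Q+1$, define
$$\ell_k(u)=L_k-\Lambda+a_k\langle e_k,u\rangle+\frac{\delta_k}2\|u\|^2,\qquad\delta_k=(Q+2-k)\delta,$$
where the linear term is absent for $k=Q+1$. Let $\Psi_k=\max_{j\le k}\ell_j$, $\psi_k=\Psi_k^*$ and $\psi=\psi_{Q+1}$.

By Fact 2, each $\psi_k$ is finite, convex and differentiable. For $k\le Q$, it depends only on $e_1,\dots,e_k$. Since $\Psi_{Q+1}\ge\frac\delta2\|\cdot\|^2$, we have $\psi(v)\le\|v\|^2/(2\delta)$.

Call $z$ and $e$ *almost orthogonal* if $|\langle e,z\rangle|\le\zeta\|e\|\|z\|$.

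**Lemma 6.** *The following holds for all sufficiently small $\zeta>0$, uniformly in $m$. Let $k\le Q$ and $\eta'\ge\eta$, and let $z$ be almost orthogonal to $e_k,\dots,e_Q$. Then $v=\operatorname{prox}_{\eta'\psi_k}(z)$ satisfies*
$$v=\operatorname{prox}_{\eta'\psi}(z),\qquad\psi(v)-\langle g_E,v\rangle>(1-\varepsilon/2)\Lambda.$$

*Proof.* Let $u=(z-v)/\eta'$, so that $v\in\partial\Psi_k(u)$. There are convex weights $\lambda_j$, supported on the pieces of $\Psi_k$ that are active at $u$, such that
$$v=p+\beta u,\qquad p=\sum_{j\le k}\lambda_ja_je_j,\qquad\beta=\sum_{j\le k}\lambda_j\delta_j\in[\delta,\delta_1].$$
Thus $(\eta'+\beta)u=z-p$. Let $a=\max_ja_j$ and $M=\|u\|+a/\eta$. Then $\|z\|/(\eta'+\beta)\le M$, and so
$$\langle e_k,u\rangle\ge-\zeta M-\frac{a_k}{\eta+\delta},\qquad\langle e_j,u\rangle\le\zeta M\quad(k<j\le Q).$$
For every $j>k$, it follows that
$$\ell_k(u)-\ell_j(u)\ge\frac{a_k^2}\eta-\frac{a_k^2}{\eta+\delta}+\frac\delta2\|u\|^2-2a\zeta\Big(\|u\|+\frac a\eta\Big).$$
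For small $\zeta$, the right side is positive whatever the value of $\|u\|$. So $\Psi_{Q+1}(u)=\Psi_k(u)$. Since $\Psi_{Q+1}\ge\Psi_k$ everywhere, we get $v\in\partial\Psi_{Q+1}(u)$. That is, $u=\nabla\psi(v)$, which proves the first claim.

By Fact 2 and $a_jb_j=L_j$,
$$\psi(v)=\langle u,v\rangle-\sum_j\lambda_j\ell_j(u)=\Lambda-\sum_j\lambda_jL_j+\frac\beta2\|u\|^2,$$
$$\langle g_E,v\rangle=-\sum_j\lambda_jL_j+\beta\langle g_E,u\rangle.$$
The difference is at least $\Lambda-\beta\sigma^2/2>(1-\varepsilon/2)\Lambda$. ∎

Fix such a $\zeta$, with $\zeta^2\le\min\{\varepsilon,\delta\varepsilon/\mu\}$.

**Step 3: hiding the solution.** Let $w$ range over a space of dimension at least $m$. For $\omega$ in that space with $\|\omega\|^2=(1-4\varepsilon)\Phi$, define
$$\mathsf V(w,v)=\psi(v)+\frac\delta2\|w\|^2,\qquad\mathsf H(w,v)=\langle g_E,v\rangle-\mu\langle\omega,w\rangle+(1-2\varepsilon)\Lambda.$$
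Let $h_{E,\omega}=\mathbb E_U\max\{\mathsf V+U,\mathsf H\}$, with $U$ uniform on $[-\varepsilon\Lambda,\varepsilon\Lambda]$. This function is convex and differentiable. It equals $\max\{\mathsf V,\mathsf H\}$ wherever $|\mathsf V-\mathsf H|\ge\varepsilon\Lambda$. We need two properties.

(V) If $v$ is as in Lemma 6 and $w$ is almost orthogonal to $\omega$, then $h_{E,\omega}=\mathsf V$ near $(w,v)$. Indeed,
$$\mathsf V-\mathsf H>\frac32\varepsilon\Lambda+\frac\delta2\|w\|^2-\mu\zeta\|\omega\|\|w\|\ge\frac32\varepsilon\Lambda-\frac{\mu\zeta^2\Lambda}{2\delta}\ge\varepsilon\Lambda.$$

(H) There is $p_0>0$ such that $h_{E,\omega}=\mathsf H$ near $(\omega,-pg_E/\mu)$ for all $p\in[0,p_0]$. Indeed, at this point and for small $p$,
$$\mathsf H-\mathsf V\ge2\varepsilon\Lambda-\frac{\delta\Phi}2-\frac{p\sigma^2}\mu-\frac{p^2\sigma^2}{2\delta\mu^2}>\varepsilon\Lambda.$$

We also require $p_0\sigma^2/\mu^2\le4\varepsilon\Phi$.

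**Step 4: the instances.** Draw $\omega$ uniformly from its sphere.

In case (a), let $m=\lfloor d/2\rfloor$ and $x=(w,v)$. Put $F(x)=\frac\mu2\|x\|^2+h_{E,\omega}(w,v)$, where each cohort has its own uniformly random frame $E$. By (H), $\nabla F(\omega,0)=(0,g_E)$. This vector has mean zero and norm $\sigma$. So $x_\star=(\omega,0)$, and the population lies in $\mathcal P_d$.

In case (b), let $m=\lfloor d/(n+1)\rfloor$ and $x=(w,v_1,\dots,v_n)$. Draw independent uniform frames $E_1,\dots,E_n$ and put
$$f_i(x)=np_i\alpha_i\Big[\frac\mu2\|x\|^2+h_{E_i,\omega}\big(w,v_i/\sqrt{\alpha_i}\big)\Big].$$
Balance gives $\sum_ip_i\alpha_i=1$, $\mu_{\rm AS}=\mu$ and
$$f_C(x)=\frac\mu2\|x\|^2+\sum_{i\in C}\alpha_ih_{E_i,\omega}\big(w,v_i/\sqrt{\alpha_i}\big).$$
Take $c\le p_0^2$, so that every $p_i\le p_0$. Consider the point with $w=\omega$ and $v_i=-p_i\sqrt{\alpha_i}\,g_{E_i}/\mu$. By (H), the gradient of $f_C$ there has $w$-block zero and $i$-th block $(\mathbf 1_{i\in C}-p_i)\sqrt{\alpha_i}\,g_{E_i}$. Its mean over $C$ is zero, so this point is $x_\star$. Moreover,
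$$\sigma^2_{\star,\rm AS}=\sum_ip_i(1-p_i)\alpha_i\sigma^2\le\sigma^2,\qquad\|x_\star\|^2\le\|\omega\|^2+\frac{p_0\sigma^2}{\mu^2}\le\Phi.$$
The $T$ cohorts are pairwise disjoint except with probability at most $T^2\sum_ip_i^2$, which is at most $\varepsilon$ if $c\le\varepsilon$. In the next step we condition on a disjoint sequence.

**Step 5: a simulated run.** We use the notation of (b). Case (a) is the same with one block $v$, weight $\alpha=1$ and a new frame for each cohort.

Fix the method's seed and give it the following simulated answers. For the $k$-th query $(z,\gamma')$ to a cohort $C$, put $\eta'=\gamma'/(1+\gamma'\mu)\ge\eta$ and write $z/(1+\gamma'\mu)=(\bar w,\bar v_1,\dots,\bar v_n)$. Answer with
$$w=\frac{\bar w}{1+\eta'\delta},\qquad v_i=\sqrt{\alpha_i}\,\operatorname{prox}_{\eta'\psi_k^{E_i}}\big(\bar v_i/\sqrt{\alpha_i}\big)\ \ (i\in C),\qquad v_i=\bar v_i\ \ (i\notin C).$$
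This run does not depend on $\omega$. For $i\in C$, the $k$-th query to $C$ depends on $E_i$ only through its first $k-1$ vectors.

Call the run *good* if both of the following hold.

- At the $k$-th query to each cohort $C$, and for each $i\in C$, the block $\bar v_i$ is almost orthogonal to vectors $k,\dots,Q$ of $E_i$.
- The $w$-blocks of all queries and of the output are almost orthogonal to $\omega$.

Let $n'$ be the number of clients met, so $n'=T$ in (a) and $n'\le n$ in (b). There are at most $3n'Q^2$ conditions. Given the first $k-1$ vectors of a frame, each later vector is uniform on the unit sphere of their orthogonal complement. By Fact 3, the run fails to be good with probability at most
$$6n'Q^2e^{-(m-Q)\zeta^2/2}.$$
In both cases this is at most $\varepsilon$ when $c$ is small enough.

In a good run, Lemma 6 and (V) show that each simulated answer satisfies the optimality condition of Fact 1 for the true cohort objective. By induction over the queries, the true run equals the simulated one. The $w$-block $\hat w$ of its output then satisfies
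$$\|\hat x-x_\star\|^2\ge\|\hat w-\omega\|^2\ge(1-\zeta^2)\|\omega\|^2.$$
Averaged over the random instance, the error is at least $(1-2\varepsilon)(1-\varepsilon)(1-4\varepsilon)\Phi\ge(1-7\varepsilon)\Phi$. Some fixed instance has at least this error. ∎

### B.4 Proof of Theorem 3

For a differentiable convex $F$ and a continuous, compactly supported $\phi$ on $\mathbb R^d\times\mathbb R^d$, define
$$J_\gamma(F,\phi)=\int\phi\Big(\operatorname{prox}_{\gamma F}(z),\ \frac{z-\operatorname{prox}_{\gamma F}(z)}\gamma\Big)\,dz.$$

**Lemma 7 (Steiner formula).** *On $(0,\infty)$, the map $\gamma\mapsto J_\gamma(F,\phi)$ is a polynomial of degree at most $d$. If $F$ is $C^2$, then*
$$J_\gamma(F,\phi)=\int\phi(y,\nabla F(y))\det\big(I+\gamma\nabla^2F(y)\big)\,dy.\tag4$$

*Proof.* Formula (4) is the change of variables $z=y+\gamma\nabla F(y)$. A differentiable convex $F$ is $C^1$, so its mollifications $F_j$ satisfy $\nabla F_j\to\nabla F$ pointwise. With $y=\operatorname{prox}_{\gamma F}(z)$, Fact 1 gives
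$$\|\operatorname{prox}_{\gamma F_j}(z)-y\|\le\gamma\|\nabla F_j(y)-\nabla F(y)\|\to0.$$
The integrands are uniformly bounded and vanish outside the compact set $\{y+\gamma g:(y,g)\in\operatorname{supp}\phi\}$. So $J_\gamma(F_j,\phi)\to J_\gamma(F,\phi)$. A pointwise limit of polynomials of degree at most $d$ is again such a polynomial. ∎

Choose $s>0$ with $\Phi_1(s)\le\min\{1,\varepsilon/4\}$. Let $Y(z)=\operatorname{prox}_{sF}(z)$ and $\bar Y=\mathbb EY$. The map $\bar Y$ is a $(1+s\mu)^{-1}$-contraction, so it has a fixed point $x_s$.

Apply Lemma 5 at $x_s$ with $Q=1$ and stepsize $s$. The direction $D_t$ is a fixed multiple of $Y(x_s)-x_s$, so it has mean zero. Hence $\|x_s-x_\star\|^2\le\Phi_1(s)$. In particular, $x_s$ lies in the ball $\mathcal B$ of radius $R+1$ about the origin.

We now estimate $\bar Y(x)$ for $x\in\mathcal B$ using only stepsizes in $\Gamma$. Fix $\xi\in(0,1)$. Let $k$ be a continuous probability density supported in the ball of radius $\xi$. Let $\vartheta:\mathbb R^d\to[0,1]$ be continuous, compactly supported and equal to 1 on the ball of radius $M$. For
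$$\phi_x(y,g)=k(y+sg-x)\,\vartheta(y)\,y$$
we have
$$\mathbb EJ_s(F,\phi_x)=\int k(z-x)\,\mathbb E\big[\vartheta(Y(z))Y(z)\big]\,dz.$$
This differs from $\bar Y(x)$ by at most $\xi+\sup_{\|z\|\le R+2}\mathbb E\|Y(z)\|^2/M$. By Fact 1, $\|Y(z)-x_\star\|\le\|z-x_\star\|+s\|\nabla F(x_\star)\|$. So a single choice of $M$ makes the difference at most $2\xi$ for all the populations in question.

By Lemma 7 and Lagrange interpolation, $J_s=\sum_{\gamma\in\Gamma}c_\gamma J_\gamma$, with coefficients that depend only on $s$ and $\Gamma$. Choose a ball $\mathcal Z$ containing $y+\gamma g$ for all $\gamma\in\Gamma$, $x\in\mathcal B$ and $(y,g)\in\operatorname{supp}\phi_x$. Send a fresh cohort a uniformly random query $(z,\gamma)\in\mathcal Z\times\Gamma$. From its answer $y$, form
$$(d+1)\,c_\gamma\operatorname{vol}(\mathcal Z)\,\phi_x\big(y,(z-y)/\gamma\big).$$
This is a uniformly bounded, unbiased estimate of $\mathbb EJ_s(F,\phi_x)$. Averaging enough copies gives an estimate $\hat Y(x)$ of $\bar Y(x)$ with root mean squared error at most $3\xi$.

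Start from $x_0=0$, and let $x_{j+1}$ be the projection of $\hat Y(x_j)$ onto $\mathcal B$. The quantities $r_j=(\mathbb E\|x_j-x_s\|^2)^{1/2}$ satisfy
$$r_0\le R+1,\qquad r_{j+1}\le\frac{r_j}{1+s\mu}+3\xi.$$
For $\xi$ small and $j$ large, both independent of the population, $r_j\le\sqrt\varepsilon/2$. Then $\mathbb E\|x_j-x_\star\|^2\le\varepsilon$. ∎

### B.5 Proof of Theorem 4

We may assume $d=|\Gamma|+1$, since we can add $\frac\mu2\|\cdot\|^2$ in any further coordinates. In this subsection, all constants, including those in $O(\cdot)$, depend only on $d$.

**Lemma 8.** *Let $d\ge2$ and $\eta_1,\dots,\eta_{d-1}\ge1$. There are pointwise integrable random $C^\infty$ functions $h_+,h_-$ on $\mathbb R^d$, and a constant $C$, such that:*

*(i) $0\preceq\nabla^2h_\pm\preceq(d+1)I$ and $\|\nabla h_\pm(0)\|\le C$;*

*(ii) $\operatorname{prox}_{\eta_ih_+}(z)$ and $\operatorname{prox}_{\eta_ih_-}(z)$ have the same law for all $i$ and $z$;*

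*(iii) $\mathbb E\nabla h_-(0)=0$ and $\|\mathbb E\nabla h_+(0)\|\ge1/C$.*

*Proof.* We perturb $d$ quadratics and cancel their effects on the $d-1$ answer laws by Cramer's rule in a convolution ring.

*Perturbations.* Fix $W\in C_c^\infty(\mathbb R^d)$ with $\|\nabla^2W\|\le1$, and a frequency $\xi\ne0$ with $\widehat W(\xi)\ne0$. For $l=1,\dots,d$ and a constant $\delta\in(0,1]$ chosen below, let
$$q_l(y)=\frac l2\|y\|^2,\qquad\tilde q_l=q_l+\delta W.$$
For a smooth $q$ and real $t$, define a signed Radon measure $\Theta_q^t$ on $\mathbb R^{2d}$ by
$$\int\phi\,d\Theta_q^t=\int\phi(y,\nabla q(y))\det\big(tI+\nabla^2q(y)\big)\,dy.$$
For convex $q$ and $t>0$, this integral equals $t^dJ_{1/t}(q,\phi)$ by (4). For $a=(a',a'')\in\mathbb R^{2d}$, put $q^a(y)=q(y-a')+\langle a'',y\rangle$. Then $\Theta^t_{q^a}$ is the translate of $\Theta^t_q$ by $a$.

The difference $\rho_l^t=\Theta^t_{\tilde q_l}-\Theta^t_{q_l}$ is a polynomial in $t$ whose coefficients are compactly supported signed measures. Divide it by
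$$\chi(t)=\prod_{i=1}^{d-1}(t-1/\eta_i),$$
and write the remainder as $\sum_{j=0}^{d-2}t^j\rho_{jl}$. The roots of $\chi$ lie in $(0,1]$. So each $\rho_{jl}$ has total variation $O(1)$ and is supported in a ball of radius $O(1)$.

*Cancellation.* Compactly supported signed measures form a commutative ring under convolution. In this ring, let $\nu_l$ be $(-1)^{l+1}$ times the determinant of the $(d-1)\times d$ matrix $(\rho_{jl})$ with column $l$ deleted. A determinant with a repeated row vanishes, so $\sum_l\nu_l*\rho_{jl}=0$ for every $j$. Consequently,
$$\sum_l\nu_l*\rho_l^{1/\eta_i}=0,\qquad i=1,\dots,d-1.\tag5$$
Each $\nu_l$ has total variation and support radius $O(1)$.

*The objective does not cancel.* Let a bar denote the marginal on the first copy of $\mathbb R^d$. The map $\nu\mapsto\widehat{\bar\nu}(\xi)$ is a ring homomorphism. Hence $\sum_l\widehat{\bar\nu_l}(\xi)$ is the determinant of the matrix $\big(\widehat{\bar\rho_{jl}}(\xi)\big)$ with a row of ones added on top.

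The measure $\bar\rho_l^t$ is supported on $\operatorname{supp}W$. Its density is
$$\det\big((t+l)I+\delta\nabla^2W\big)-(t+l)^d=\delta(t+l)^{d-1}\operatorname{tr}\nabla^2W+O(\delta^2),$$
coefficientwise in $t$. The remainder of $(t+l)^{d-1}$ modulo $\chi$ is $(t+l)^{d-1}-\chi(t)$. Writing $\chi_j$ for the coefficients of $\chi$, we obtain
$$\widehat{\bar\rho_{jl}}(\xi)=-\delta\|\xi\|^2\widehat W(\xi)\Big[\binom{d-1}jl^{\,d-1-j}-\chi_j+O(\delta)\Big].$$
Adding multiples of the row of ones removes the terms $\chi_j$. Up to nonzero row factors and $O(\delta)$ errors, what remains is the Vandermonde matrix of $1,\dots,d$. So for a sufficiently small constant $\delta$, the determinant is bounded away from zero, uniformly in the $\eta_i$.

Define
$$G=\delta W*\sum_l\bar\nu_l.$$
Then $|\widehat G(\xi)|$ is bounded below by a positive constant, and $G$ is supported in a ball of radius $O(1)$. Since $\|\xi\||\widehat G(\xi)|\le\int\|\nabla G\|$, that ball contains a point $y_0$ at which $\|\nabla G(y_0)\|$ is at least a positive constant.

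*The two populations.* Let $Z=\sum_l|\nu_l|(\mathbb R^{2d})$, which is positive and $O(1)$. Draw $(l,a)$ from $|\nu_l|(da)/Z$. If $a$ lies in the positive set of a Hahn decomposition of $\nu_l$, put $(h_+,h_-)=(\tilde q_l^{\,a},q_l^a)$. Otherwise swap the two. Then
$$Z\big(\mathbb E\Theta^t_{h_+}-\mathbb E\Theta^t_{h_-}\big)=\sum_l\nu_l*\rho_l^t,\qquad Z(\mathbb Eh_+-\mathbb Eh_-)=G.$$
By (5), $\mathbb EJ_{\eta_i}(h_+,\phi)=\mathbb EJ_{\eta_i}(h_-,\phi)$ for every $\phi$. Take $\phi(y,g)=k(y+\eta_ig)\varphi(y)$, with $k$ and $\varphi$ continuous and compactly supported. This gives
$$\int k(z)\big[\mathbb E\varphi(\operatorname{prox}_{\eta_ih_+}(z))-\mathbb E\varphi(\operatorname{prox}_{\eta_ih_-}(z))\big]\,dz=0.$$
The bracket is continuous in $z$, so it vanishes everywhere. This proves (ii).

Finally, replace $h_\pm(y)$ by $h_\pm(y_0+y)-\langle\mathbb E\nabla h_-(y_0),y\rangle$. This common change preserves (ii) and yields (i) and (iii). ∎

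To prove the theorem, write $\Gamma=\{\gamma_1,\dots,\gamma_{d-1}\}$. Apply Lemma 8 with
$$\eta_i=\frac1\eta\cdot\frac{\gamma_i}{1+\gamma_i\mu}\ge1.$$
Let $B$ be an independent Bernoulli variable with mean $\eta\mu<1$. For $r>0$, put
$$F_\pm(x)=\frac\mu2\|x\|^2+B\,\frac{r^2}\eta\,h_\pm(x/r).$$
By Fact 1,
$$\operatorname{prox}_{\gamma_iF_\pm}(z)=r\operatorname{prox}_{\eta_iBh_\pm}\Big(\frac z{r(1+\gamma_i\mu)}\Big),$$
so the two populations have the same answer laws.

The mean objectives satisfy $\mathbb EF_\pm(ry)=\mu r^2\big[\frac12\|y\|^2+\mathbb Eh_\pm(y)\big]$. The bracket has Hessian between $I$ and $(d+2)I$. By Lemma 8, its minimizers $y_\pm$ satisfy
$$y_-=0,\qquad\frac1{(d+2)C}\le\|y_+\|\le C.$$
In particular, $\|\nabla h_\pm(y_\pm)\|\le C':=(d+2)C$.

At $x_\star^\pm=ry_\pm$, the gradient of $F_\pm$ has mean zero, so its second moment equals its variance. Therefore
$$\mathbb E\|\nabla F_\pm(x_\star^\pm)\|^2\le\mathbb E\Big\|\frac{Br}\eta\nabla h_\pm(y_\pm)\Big\|^2\le\frac{\mu r^2C'^2}\eta.$$
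Choose $r^2=\eta\sigma^2/(\mu C'^2)=4\Phi_1(\gamma)/C'^2$. Then both populations lie in $\mathcal P_d$, and $\|x_\star^+-x_\star^-\|^2\ge4\Phi_1(\gamma)/C'^4$.

Each query goes to a fresh cohort, so by induction any $(T,1,\Gamma)$-method has the same output law under both populations. The last claim of the theorem follows from
$$\|\hat x-x_\star^+\|^2+\|\hat x-x_\star^-\|^2\ge\tfrac12\|x_\star^+-x_\star^-\|^2.\qquad∎$$

### B.6 What $d$ Stepsizes Determine

Suppose the cohorts are $C^2$ with uniformly bounded Hessians. Then (4) also holds for $\phi(y,g)=\varphi(y)$ with $\varphi\in C_c^\infty(\mathbb R^d)$, and its expectation is finite. The polynomial $\gamma\mapsto\mathbb EJ_\gamma(F,\varphi)$ has the known constant term $\int\varphi$, so the answer laws at $d$ distinct stepsizes determine it. Its linear coefficient is
$$\mathbb E\int\varphi\operatorname{tr}\nabla^2F=\int f\operatorname{tr}\nabla^2\varphi.$$
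Two such populations with equal answer laws at $d$ stepsizes therefore have objectives with the same distributional Laplacian. By Weyl's lemma, these objectives differ by a harmonic function. ∎
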